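# Simplifying the Consistency Proof of Analytic Shrinkage for Arbitrary Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Bartz and Müller states that the relative error of the analytic shrinkage intensity vanishes in mean square, even if eigenvalues grow with the dimension. We give a short proof based on one application of Hölder's inequality. It needs no sums over quadruples of coordinates and no distinction between growth rates, and it dispenses with two of the six assumptions. We also justify the passage from convergence in probability to convergence in mean square, which the original argument omits. For this step the intensity must in general be capped, as it is in any convex combination: without a cap, the statement is true for $\lim p/n>1$ and has counterexamples for every other limit. Finally, the same inequality proves the consistency of orthogonal complement shrinkage without random matrix theory.

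## 1 Introduction

A sample covariance matrix $S$ computed from $n$ observations in $p$ dimensions is unreliable unless $n$ is much larger than $p$. Shrinkage replaces it by the convex combination

$$C^{sh}=(1-\lambda)S+\lambda T,\qquad T=p^{-1}\operatorname{tr}(S)\,I. \tag{1}$$

Ledoit and Wolf [1] estimated the optimal $\lambda$ by a closed formula and proved consistency under assumptions which limit the growth of the eigenvalues. Bartz and Müller [2, Theorem 3] removed this limitation. Their proof, modelled on [1], expands variances into sums over quadruples of coordinates. It sorts the terms by their patterns of equal indices and compares each class with growth rates taken from a separate theorem. Quadruples of distinct indices are handled by a dedicated assumption, which is retained in the extension to several targets [3]. Touloumis [4] also admits large eigenvalues, but studies a different estimator in a linear model with factorizing mixed moments.

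This paper makes three contributions. First, we show that the eighth moment assumption already controls all quadratic forms in the data, so the quadruple sums need never be written down. Second, we derive the consistency theorem from this bound, including its claim about the expected error, and we determine when that claim requires a cap on the intensity. Third, we apply the bound to orthogonal complement shrinkage [2, Theorem 5].

Two devices in the proof are borrowed. Treating shrinkage as the estimation of a mean in an inner product space is familiar from [1] and, for a fixed distribution, from [5, 6]. Splitting a squared sample mean into linear, diagonal and off-diagonal parts goes back to Hoeffding [7] and is standard in high-dimensional testing [8]. The simplification comes from combining them with Theorem 1 and the pointwise bound (11). All proofs are given in the supplemental material at the end, and none uses a result of [1–8].

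## 2 Overview of analytic shrinkage

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of a centered vector $\mathbf x\in\mathbb R^p$ with covariance $C$, and let $S=n^{-1}\sum_t\mathbf x_t\mathbf x_t^\top$. The coordinates of $\mathbf x$ are $x_i$. Its coordinates in an eigenbasis of $C$ are $y_i$, and $\gamma_i=\mathbb Ey_i^2$ are the eigenvalues. The distribution and $n$ depend on $p$, and limits refer to $p\to\infty$. We write $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{op}$ for the operator norm.

The optimal intensity $\lambda^\star$ minimizes $\mathbb E\|C^{sh}-C\|^2$. To compute it, we remove the trace from each observation:

$$Z_t=\mathbf x_t\mathbf x_t^\top-p^{-1}|\mathbf x_t|^2I,\qquad M=\mathbb EZ_t,\qquad W_t=Z_t-M,\qquad \sigma^2=\mathbb E\|W_t\|^2 .$$

With bars denoting sample means, $S-T=\bar Z$. This matrix is traceless, so $\langle S-C,\bar Z\rangle=\langle\bar W,\bar Z\rangle$. Minimizing $\mathbb E\|S-C-\lambda\bar Z\|^2$ therefore gives

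$$\lambda^\star=V/D\le 1,\qquad V=\sigma^2/n,\qquad D=\|M\|^2+V. \tag{2}$$

The analytic estimator is $\hat\lambda=\hat V/\hat D$, where $\hat D=\|S-T\|^2$ and $\hat V=\sum_{i,j}\{\widehat{\operatorname{Var}}(S_{ij})-\widehat{\operatorname{Cov}}(S_{ij},T_{ij})\}$ is built from the usual unbiased estimates. Subtracting the covariance terms removes the component along $I$:

$$
\begin{aligned}
\hat V&=\frac1{n(n-1)}\sum_t\Big\{\|\mathbf x_t\mathbf x_t^\top-S\|^2-p^{-1}\big(|\mathbf x_t|^2-\operatorname{tr}S\big)^2\Big\}\\
&=\frac1{n(n-1)}\sum_t\|Z_t-\bar Z\|^2\;=\;\frac{1-1/p}{n(n-1)}\sum_t|\mathbf x_t|^4-\frac{\hat D}{n-1}.
\end{aligned}\tag{3}
$$

Two minor variants of $\hat V$ also occur in [2]. They are covered by the remark in Section S1.2.

We set $0/0=0$ and $a/0=\infty$ for $a>0$. The ratio $\hat\lambda$ can exceed one, so we define $\hat\lambda_c=\min(c,\hat\lambda)$. The choice $c=1$ keeps (1) a convex combination and is the cap used in [1].

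## 3 Implicit bounds on quadratic forms

The trivial bound on $\mathbb E(\mathbf x^\top B\mathbf x)^2$ is $\mathbb E|\mathbf x|^4\,\|B\|^2$, which will be of order $p^2\|B\|^2$. Interpolation between the second and the eighth moment improves it.

**Theorem 1** (quadratic forms). *Let $\mathbf x$ be any random vector with $\mathbb E|\mathbf x|^8<\infty$, and let $C=\mathbb E\,\mathbf x\mathbf x^\top$. For every $p\times p$ matrix $B$,*

$$\mathbb E(\mathbf x^\top B\mathbf x)^2\le\mathbb E\big[|\mathbf x|^2|B\mathbf x|^2\big]\le\tau\|B\|^2,\qquad \tau=\big(\mathbb E|\mathbf x|^8\,\|C\|_{op}^2\big)^{1/3}.$$

This explains why the covariance structure does not matter when $\mathbb E|\mathbf x|^8=O(p^4)$. If the largest eigenvalue is $o(p)$, then $\tau=o(p^2)$ and $\hat D$ fluctuates little. If it is of order $p$, then $D$ is large enough to absorb the fluctuations. A single estimate, eq. (10), covers both situations.

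## 4 Consistency for arbitrary covariance structures

**Standard assumptions** We keep the labels of [2]. All constants are independent of $p$ and $i$.

**A1′** (large $n,p$ limit). *$n\to\infty$ and $p/n\to K_1\in[0,\infty]$.*

**A2′** (eighth moments). *$p^{-1}\sum_i\mathbb Ex_i^8\le K_2$.*

**A5** (mean variance). *$p^{-1}\sum_i\mathbb Ex_i^2\ge K_3>0$.*

**A6** (moment relation). *For positive constants $\alpha_4,\beta_4,\alpha_8,\beta_8$,*

$$(1+\beta_4)\gamma_i^2\le\mathbb Ey_i^4\le(1+\alpha_4)\gamma_i^2,\qquad (1+\beta_8)(\mathbb Ey_i^4)^2\le\mathbb Ey_i^8\le(1+\alpha_8)(\mathbb Ey_i^4)^2 .$$

The conditions $n\to\infty$, $K_3>0$ and $\beta_4>0$ are tacit in [2] and are used in its proofs. The example $\mathbf x=\xi\,(1,\dots,1)^\top$ shows that they belong to the statement. If $\xi=0$, or if $\xi$ is a random sign, then $V=0$ and the relative error is undefined. If $\xi$ is standard normal and $n=2$, then $\lambda^\star=1/2$ and $\hat\lambda=(\xi_1^2-\xi_2^2)^2/(\xi_1^2+\xi_2^2)^2$ for all $p\ge2$.

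**Assumptions which are not needed** Theorem 3 of [2] has two further hypotheses. **A3′** requires the average of $\operatorname{Cov}(y_iy_j,y_ky_l)^2$ over quadruples of distinct indices to tend to zero. **A4** requires the normalized eigenvalue dispersion $d=\|M\|^2/p$ to be $\Theta(\max(1,p^{2k-1}))$ for some $k$. We use neither.

**Theoretical results on consistency** For an estimator $\lambda$, let

$$m(\lambda)=\mathbb E\Big[\big((\lambda^\star-\lambda)/\lambda^\star\big)^2\Big].$$

**Theorem 2** (consistency of shrinkage). *Assume **A1′**, **A2′**, **A5** and the first inequality of **A6**. Then:*

*(a) $\hat\lambda/\lambda^\star\to1$ in probability.*

*(b) $m(\hat\lambda_c)\to0$ for every fixed $c\in[1,\infty)$.*

*(c) If $K_1>1$, then also $m(\hat\lambda)\to0$.*

The argument in [2] bounds the variances of numerator and denominator separately, which yields only a conclusion of type (a). The claim $m\to0$ is printed there without mention of a cap. Read literally in this way, it is false for $K_1\le1$, so the restriction in (c) cannot be removed.

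**Theorem 3** (necessity of the cap). *For every $K_1\in[0,1]$ there are models satisfying all six assumptions of [2] for which $m(\hat\lambda)\to\infty$. This holds however $\hat\lambda$ is defined on the event $\hat D=0$.*

The first step in the proof of Theorem 2 gives $\sigma^2=\Theta(p^2)$, and hence $1/\lambda^\star=1+\Theta(nd/p)$. For $0<K_1<\infty$ and under **A4**, this also recovers the limit behaviour found in [2]: $\lambda^\star$ stays away from zero and one if $k\le1/2$, and tends to zero if $k>1/2$.

## 5 Orthogonal complement shrinkage

To prevent the intensity from vanishing, Bartz and Müller shrink only on the orthogonal complement of a leading unit eigenvector $\mathbf v$ of $S$. Let $P=I-\mathbf v\mathbf v^\top$. Let $\hat\lambda_{oc}$ be the analytic estimator computed from the vectors $P\mathbf x_t$ in the $(p-1)$-dimensional range of $P$. As in the supplement of [2], it is compared with

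$$\lambda_{oc}=\arg\min_\lambda\Big\|PCP-(1-\lambda)PSP-\lambda\,\frac{\operatorname{tr}(PS)}{p-1}P\Big\|^2 .$$

**A4′** (single large eigenvalue). *The eighth moments of $p^{-k/2}y_1,y_2,\dots,y_p$ lie between two positive constants.*

**Theorem 4** (consistency of oc-shrinkage). *Assume **A1′**, **A4′** and the two upper bounds in **A6**. Then $\hat\lambda_{oc}-\lambda_{oc}\to0$ in probability.*

This is Theorem 5 of [2], whose unspecified mode of convergence we read as convergence in probability. We need neither **A3′** nor sixteenth moments. Eigenvalue interlacing takes the place of the Marchenko–Pastur law.

## 6 Discussion

The consistency of analytic shrinkage rests on three facts. The total variance $\sigma^2$ is of order $p^2$. No single quadratic form carries a fixed share of it unless the dispersion is large as well. Finally, the capped ratio $\hat\lambda_c/\lambda^\star$ is dominated by an expression without a random denominator. None of these facts involves the ratio $p/n$ or a growth rate of the spectrum. For practice, Theorem 3 adds a reason to cap the intensity: rare samples with a nearly spherical covariance can otherwise dominate its expected error.

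## References

[1] O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. *Journal of Multivariate Analysis*, 88(2):365–411, 2004.

[2] D. Bartz and K.-R. Müller. Generalizing analytic shrinkage for arbitrary covariance structures. *Advances in Neural Information Processing Systems 26*, 1869–1877, 2013.

[3] D. Bartz, J. Höhne and K.-R. Müller. Multi-target shrinkage. arXiv:1412.2041, 2014.

[4] A. Touloumis. Nonparametric Stein-type shrinkage covariance matrix estimators in high-dimensional settings. arXiv:1410.4726, 2014.

[5] K. Muandet, B. Sriperumbudur, K. Fukumizu, A. Gretton and B. Schölkopf. Kernel mean shrinkage estimators. *Journal of Machine Learning Research*, 17, 2016.

[6] S. Utpala and B. K. Sriperumbudur. Shrinkage estimation of higher order Bochner integrals. arXiv:2207.06357, 2022.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

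[8] Z. Bai and H. Saranadasa. Effect of high dimension: by an example of a two sample problem. *Statistica Sinica*, 6:311–329, 1996.

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition, Section 4.3. Cambridge University Press, 2013.

---

# Supplemental Material

## S1 Proofs

Sections S1.1 and S1.2 contain the whole proof of the main theorem. Throughout, $p$ is sufficiently large.

### S1.1 Proof of Theorem 1

*Proof.* The first inequality is Cauchy–Schwarz. For the second, let $\|B\|=1$. Then $|B\mathbf x|\le|\mathbf x|$ and $\mathbb E|B\mathbf x|^2=\operatorname{tr}(BCB^\top)\le\|C\|_{op}$. By Hölder's inequality,

$$\mathbb E\big[|\mathbf x|^2|B\mathbf x|^2\big]\le\mathbb E\big[|\mathbf x|^{8/3}|B\mathbf x|^{4/3}\big]\le\big(\mathbb E|\mathbf x|^8\big)^{1/3}\big(\mathbb E|B\mathbf x|^2\big)^{2/3}\le\tau.\qquad\square$$

### S1.2 Proof of Theorem 2

*Proof.* Define

$$L=\langle M,\bar W\rangle,\qquad G=n^{-2}\sum_t\|W_t\|^2,\qquad Q=n^{-2}\sum_{s\ne t}\langle W_s,W_t\rangle .$$

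Expanding the squares, and using $Z_t-\bar Z=W_t-\bar W$ in (3), gives

$$\|\bar W\|^2=G+Q,\qquad \hat V=G-\frac Q{n-1},\qquad \hat D-D=(G-V)+2L+Q. \tag{4}$$

**Scale** Jensen's inequality and **A2′** give $\mathbb E|\mathbf x|^8\le K_2p^4$. Since $\|Z_t\|\le|\mathbf x_t|^2$, it follows that

$$\operatorname{tr}C=O(p),\qquad \sigma^2=O(p^2),\qquad \mathbb E\|W_1\|^4=O(p^4). \tag{5}$$

By **A5**, $\mathbb E|\mathbf x|^4\ge K_3^2p^2$. By **A6**, $\mathbb E|\mathbf x|^4\ge\sum_i\mathbb Ey_i^4\ge(1+\beta_4)\|C\|^2\ge(1+\beta_4)\|M\|^2$. Hence

$$\sigma^2=\Big(1-\frac1p\Big)\mathbb E|\mathbf x|^4-\|M\|^2\ge\Big(\frac{\beta_4}{1+\beta_4}-\frac1p\Big)K_3^2p^2. \tag{6}$$

Thus $\sigma^2=\Theta(p^2)$ and $V=\Theta(p^2/n)$.

**Numerator** The sum $G$ has independent terms, so

$$\mathbb EG=V,\qquad \operatorname{Var}G\le n^{-3}\,\mathbb E\|W_1\|^4=O(V^2/n). \tag{7}$$

Expand $n^8Q^4$ into products of four factors $\langle W_s,W_t\rangle$ with $s\ne t$. No index occurs more than four times in a product. By Cauchy–Schwarz, independence and Jensen's inequality, each product therefore has expected absolute value at most $(\mathbb E\|W_1\|^4)^2$. Its mean is zero if some index occurs exactly once. The remaining products involve at most four distinct indices, so there are at most $4^8n^4$ of them. Hence

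$$\mathbb EQ^4=O(p^8/n^4)=O(V^4). \tag{8}$$

By (4), (7) and (8), both $G/V$ and $\hat V/V$ tend to one in $L^2$.

**Denominator** For a traceless matrix $B$, the variable $\langle W_1,B\rangle$ is $\mathbf x_1^\top B\mathbf x_1$ minus its mean. Theorem 1 gives $\mathbb E\langle W_1,B\rangle^2\le\tau\|B\|^2$. We apply this with $B=M$, and with $B=W_2$ conditionally on $W_2$. The terms $\langle W_s,W_t\rangle$ with $s<t$ are centered and uncorrelated, so

$$\mathbb EL^2+\mathbb EQ^2\le\frac{\tau\|M\|^2}n+\frac{2\tau\sigma^2}{n^2}\le\frac{2\tau}{nD}\,D^2. \tag{9}$$

Now $nD=n\|M\|^2+\sigma^2$ and $\|C\|_{op}^2\le\|C\|^2=\|M\|^2+(\operatorname{tr}C)^2/p$. Therefore

$$\Big(\frac\tau{nD}\Big)^3\le\frac{\mathbb E|\mathbf x|^8}{\sigma^4}\cdot\frac{\|M\|^2+(\operatorname{tr}C)^2/p}{n\|M\|^2+\sigma^2}=O\Big(\frac1n+\frac1p\Big). \tag{10}$$

Together with (4), (7) and $V\le D$, this shows $\hat D/D\to1$ in $L^2$. Part (a) follows.

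**Expected error** Since $\lambda^\star\le1\le c$, capping does not increase the distance to $\lambda^\star$. So $\hat\lambda_c/\lambda^\star\to1$ in probability as well. From $M=\bar Z-\bar W$ we get $D\le2\hat D+2\|\bar W\|^2+V$. Multiply this by $\hat\lambda_c/V$, and use $\hat\lambda_c\hat D\le\hat V$ and $\hat\lambda_c\le c$:

$$0\le\frac{\hat\lambda_c}{\lambda^\star}\le\frac{2\hat V}V+c\Big(\frac{2G}V+\frac{2Q}V+1\Big). \tag{11}$$

On the right, $\hat V/V$ and $G/V$ converge in $L^2$, and $Q/V$ is bounded in $L^4$ by (8). Hence $(\hat\lambda_c/\lambda^\star)^2$ is uniformly integrable, and convergence in probability implies convergence in $L^2$. This is (b).

**The case $K_1>1$** The rank of $S$ is at most $n$, so $(\operatorname{tr}S)^2\le n\|S\|^2$. Also $\|S\|^2=n^{-2}\sum_{s,t}(\mathbf x_s^\top\mathbf x_t)^2\ge n^{-2}\sum_t|\mathbf x_t|^4\ge\hat V/2$ by (3). Thus

$$\hat D=\|S\|^2-(\operatorname{tr}S)^2/p\ge(1-n/p)\,\hat V/2 .$$

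So $\hat\lambda=\hat\lambda_c$ for a fixed $c$ and all large $p$, and (c) follows from (b). $\square$

**Remark** (variants of the numerator). The proof in [2] omits the terms $\widehat{\operatorname{Cov}}(S_{ij},T_{ij})$. The formula for these terms in its Section 2 differs by one index from the unbiased version in its supplement. These two variants add to $\hat V$, respectively,

$$\frac1{pn(n-1)}\sum_t\big(|\mathbf x_t|^2-\operatorname{tr}S\big)^2\qquad\text{and}\qquad\frac1{n-1}\sum_i(S_{ii}-T_{ii})^2 .$$

Both quantities lie between $0$ and $\sum_{i,t}x_{it}^4/(n(n-1))$, whose $L^2$ norm is $O(p/n)=o(V)$ by **A2′**. Parts (a) and (b) use only that $\hat V\ge0$ and $\hat V/V\to1$ in $L^2$, and the bound on $\hat\lambda$ in (c) at most doubles. So Theorem 2 holds for both variants. Theorem 3 does too, since its proof needs only a lower bound on $\hat\lambda$.

### S1.3 Proof of Theorem 3

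*Proof.* Choose $n\ge p$ with $p/n\to K_1$. Let $\xi_1,\dots,\xi_p$ be independent and symmetric with values in $\{-1,0,1\}$, and let $\mathbb P(\xi_i\ne0)=q_i=(1+i/p)/4$. For $\varepsilon\in(0,1]$, set

$$\mathbf x=(\xi_1,\dots,\xi_{p-1},\sqrt{1+\varepsilon}\,\xi_p)^\top .$$

The covariance is diagonal, so we take $y_i=x_i$. The assumptions hold uniformly in $\varepsilon$:

- **A2′** and **A5** hold because $|x_i|\le\sqrt2$ and $\mathbb Ex_i^2\ge1/4$.
- The covariances in **A3′** vanish by independence.
- The dispersion $d$ tends to $1/192$, which gives **A4** with $k=1/2$.
- Both moment ratios in **A6** equal $1/q_i\in[2,4]$.

Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis. Consider the event that $\mathbf x_t=\mathbf e_t$ for $t<p$, $\mathbf x_p=\sqrt{1+\varepsilon}\,\mathbf e_p$, and $\mathbf x_t=0$ for $t>p$. Its probability is positive and does not depend on $\varepsilon$. On this event $S=(I+\varepsilon\mathbf e_p\mathbf e_p^\top)/n$. Hence, for fixed $p$ and $\varepsilon\downarrow0$,

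$$0<\hat D=\frac{(1-1/p)\,\varepsilon^2}{n^2}\to0,\qquad\hat V\to\frac{p-1}{n(n-1)}>0 .$$

Since $0<\lambda^\star\le1$, we can choose $\varepsilon=\varepsilon_p$ so small that this event alone contributes at least $p$ to $m(\hat\lambda)$. $\square$

### S1.4 Proof of Theorem 4

We use Cauchy's interlacing theorem [9]: if a symmetric matrix has eigenvalues $a_1\ge\dots\ge a_p$ and its compression to a hyperplane has eigenvalues $b_1\ge\dots\ge b_{p-1}$, then $a_i\ge b_i\ge a_{i+1}$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability.

*Proof.* Work in the eigenbasis and write an observation as $\mathbf y=y_1\mathbf e_1+\mathbf u$ with $\mathbf u\perp\mathbf e_1$. Let $C_0$ and $S_0$ be the covariance and the sample covariance of $\mathbf u$. Put $\Delta=S-C$ and $\Delta_0=S_0-C_0$.

By **A4′** and **A6**, the eigenvalues $\gamma_2,\dots,\gamma_p$ lie between two positive constants, and $\mathbb E|\mathbf u|^8=O(p^4)$. Hence

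$$\nu^2:=\mathbb E|\mathbf u|^4/n=\Theta(p^2/n).$$

The constant of Theorem 1 for $\mathbf u$ is $\tau_0=O(p^{4/3})$, so $\tau_0/n=o(\nu^2)$.

For a symmetric matrix $A$, let $A_P=PAP-(p-1)^{-1}\operatorname{tr}(PA)P$. With $\hat V_{oc}$ denoting (3) for the projected data,

$$\lambda_{oc}=\frac{\langle\Delta_P,S_P\rangle}{\|S_P\|^2},\qquad\hat\lambda_{oc}=\frac{\hat V_{oc}}{\|S_P\|^2},\qquad S_P=C_P+\Delta_P. \tag{12}$$

Note that $A-PAP=\mathbf v\mathbf v^\top A+PA\mathbf v\mathbf v^\top$ has rank at most two and Frobenius norm at most $2\|A\|_{op}$.

**The true complement** Write $\Delta_0=n^{-1}\sum_tA_t$ with $A_t=\mathbf u_t\mathbf u_t^\top-C_0$, and split $\|\Delta_0\|^2$ as in (4). The diagonal part has mean $\nu^2-O(p/n)$ and variance $O(\nu^4/n)$. As in (9), the off-diagonal part has mean square at most $2\tau_0\nu^2/n=o(\nu^4)$.

In $\mathbb E\operatorname{tr}\Delta_0^4$, only terms with four equal indices or two pairs survive. For fixed $B$, Theorem 1 gives $\mathbb E\|BA_1\|^2\le\mathbb E[|\mathbf u|^2|B\mathbf u|^2]\le\tau_0\|B\|^2$. Hence

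$$\mathbb E\operatorname{tr}\Delta_0^4\le\frac{\mathbb E\|A_1\|^4}{n^3}+\frac{3\,\mathbb E\|A_2A_1\|^2}{n^2}\le O\Big(\frac{\nu^4}n\Big)+\frac{3\tau_0\nu^2}n=o(\nu^4).$$

We conclude that

$$\|\Delta_0\|=(1+o_{\mathbb P}(1))\,\nu,\qquad\|\Delta_0\|_{op}=o_{\mathbb P}(\nu),\qquad\|S_0\|_{op}=o_{\mathbb P}(p). \tag{13}$$

**The empirical complement** Let $\theta=|P\mathbf e_1|$. Write $Y=n^{-1/2}(\mathbf y_1,\dots,\mathbf y_n)=\mathbf e_1\mathbf r^\top+U$, where $|\mathbf r|^2=S_{11}$ and $UU^\top=S_0$. The number $\|PY\|_{op}^2$ is the second eigenvalue of $S$, which is at most $\|S_0\|_{op}$ by interlacing. Thus

$$\theta^2S_{11}=\|PY-PU\|_{op}^2\le4\|S_0\|_{op}.$$

By **A6**, $\mathbb E\Delta_{11}^2=O(\gamma_1^2/n)$, so $S_{11}/\gamma_1\to1$ in probability. With (13),

$$\theta^2\gamma_1=o_{\mathbb P}(p). \tag{14}$$

Next, $\Delta=\Delta_0+\mathbf e_1\mathbf b^\top+\mathbf b\mathbf e_1^\top+\Delta_{11}\mathbf e_1\mathbf e_1^\top$ with $\mathbf b=n^{-1}\sum_ty_{1t}\mathbf u_t$. The vector $\mathbf b$ is centered, and $\mathbb E|\mathbf b|^2=O(\gamma_1p/n)$ by Cauchy–Schwarz and **A6**. By (13) and (14),

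$$\|P\Delta P-\Delta_0\|\le2\|\Delta_0\|_{op}+2\theta|\mathbf b|+\theta^2|\Delta_{11}|=o_{\mathbb P}(\nu).$$

Since $\mathbb E(\operatorname{tr}\Delta_0)^2\le\nu^2$, this also gives $\operatorname{tr}(P\Delta)=o_{\mathbb P}(\sqrt p\,\nu)$. Therefore

$$\|\Delta_P-\Delta_0\|=o_{\mathbb P}(\nu). \tag{15}$$

**The cross term** We have $C_P=P(C-\mu I)P$ with $\mu=\operatorname{tr}(PC)/(p-1)$. Let $\Pi$ be the coordinate projection which deletes one largest and one smallest eigenvalue of $C$, and put $N=\Pi(C-\mu I)$.

By interlacing, the $p-2$ retained eigenvalues of $C-\mu I$ lie one in each gap between consecutive eigenvalues of $C_P$ on the range of $P$. Hence $\|N\|^2\le2\|C_P\|^2$. The matrix $C_P-N$ has rank at most four, so

$$|\langle\Delta_0,C_P-N\rangle|\le2\|\Delta_0\|_{op}\|C_P-N\|=o_{\mathbb P}(\nu)\|C_P\|.$$

The matrix $N$ lies in the deterministic space spanned by $\Pi C$ and $\Pi$. By Theorem 1, applied to an orthonormal basis of this space, the projection of $\Delta_0$ onto it has expected squared norm at most $2\tau_0/n=o(\nu^2)$. So $\langle\Delta_0,N\rangle=o_{\mathbb P}(\nu)\|C_P\|$ too. With (15),

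$$\langle\Delta_P,C_P\rangle=o_{\mathbb P}(\nu)\,\|C_P\|. \tag{16}$$

**The variance estimate** We have $P\mathbf y_t=\mathbf u_t+y_{1t}P\mathbf e_1-(\mathbf v^\top\mathbf u_t)\mathbf v$. By **A6** and (14), $n^{-1}\sum_t\theta^4y_{1t}^4=o_{\mathbb P}(p^2)$. Theorem 1, applied to the empirical distribution of the $\mathbf u_t$ with $B=\mathbf v\mathbf v^\top$, gives

$$\frac1n\sum_t(\mathbf v^\top\mathbf u_t)^4\le\Big(\frac1n\sum_t|\mathbf u_t|^8\Big)^{1/3}\|S_0\|_{op}^{2/3}=o_{\mathbb P}(p^2).$$

By Chebyshev's inequality, $n^{-2}\sum_t|\mathbf u_t|^4=(1+o_{\mathbb P}(1))\nu^2$. By Minkowski's inequality, the same then holds for $n^{-2}\sum_t|P\mathbf y_t|^4$. Now (3) in dimension $p-1$ yields

$$\hat V_{oc}=(1+o_{\mathbb P}(1))\,\nu^2-\|S_P\|^2/(n-1). \tag{17}$$

**Conclusion** Put $H=\nu^2+\|C_P\|^2$. Equations (13) and (15)–(17) give

$$\|S_P\|^2=(1+o_{\mathbb P}(1))H,\qquad\langle\Delta_P,S_P\rangle=\nu^2+o_{\mathbb P}(1)H,\qquad\hat V_{oc}=\nu^2+o_{\mathbb P}(1)H .$$

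So both ratios in (12) are defined with probability tending to one, and their difference tends to zero in probability. $\square$
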